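\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{enumitem}
\usepackage{cite}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
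\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks
\setlist{itemsep=3pt,parsep=3pt}

\begin{document}

\title{Single-Pass Kaczmarz Algorithms:\\ Effective Rearrangements and the Kwapie\'n--Mycielski Theorem on Compact Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which systems of measurements allow the relaxed operator/block Kaczmarz algorithm to recover every vector in a single pass. For a relaxation parameter $\lambda\ne1$, a countable family of orthogonal projections $P_n$ has a $\lambda$-effective ordering if and only if $\sum_n\norm{P_ng}^2=\infty$ for every $g\neq0$. For Fourier measurements, the ordering can be drawn without knowing the underlying measure. On every infinite compact metrizable abelian group we construct one random enumeration of the characters with the following property: for each probability measure $\mu$, almost surely, the Kaczmarz iterates of every $f\in L^2(\mu)$ converge, and their limit equals $f$ on the singular part of $\mu$. The enumeration is almost surely $\lambda$-effective, for $\lambda\neq1$, exactly when $\mu$ is singular. At $\lambda=1$ the only additional measures are the Haar measures of cosets of open subgroups. Both results rest on an averaging theorem: when tasks arrive at independent random times, $\lambda$-effectiveness is equivalent to the stability of a deterministic linear flow.
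\end{abstract}

\section{Introduction}

An online learner sees its data one piece at a time, and often sees each piece only once. The Kaczmarz algorithm is the basic linear model of such a learner. It moves its estimate toward the solution set of the current equation, by an amount set by a relaxation parameter $\lambda\in(0,2)$, and then discards the equation. Its cumulative regret on noiseless data is always finite, whether or not it finds the unknown vector. Jeong, Jorgensen, Kwon and Song \cite{JJKS} therefore single out the \emph{$\lambda$-effective} systems, those for which the iterates converge to the true vector, whatever it is. These are the systems for which their regret bound becomes an identity.

It is difficult to decide whether a system is $\lambda$-effective. The central result is due to Kwapie\'n and Mycielski \cite{KM} (see also Herr and Weber \cite{HW}): a complete stationary sequence of unit vectors is effective at $\lambda=1$ exactly when its spectral measure is singular or is Lebesgue measure. In \cite{JJKS} it is shown that, for $\lambda\neq1$, the exponentials $\{e^{2\pi inx}\}_{n\ge0}$ are $\lambda$-effective in $L^2(\mu)$ exactly when $\mu$ is singular. Both proofs go through an inner function on the disk, and this requires the frequencies to form an arithmetic progression. No enumeration of $\Z^2$, of the Walsh system, or even of all of $\Z$ is of that form. The work in several variables \cite{HJW,BHJW} instead applies the one-variable theorem along slices, under a hypothesis stronger than singularity, and produces iterated series.

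\smallskip
\noindent
In this paper we remove stationarity from the theory, by using the freedom to choose the order of the tasks. Our results are the following.

\begin{itemize}
\item \textbf{Random task selection.} Suppose that the tasks arrive at independent random times. For $\lambda\ne1$ the resulting sequence is $\lambda$-effective with probability zero or one. The probability is one exactly when all solutions of the averaged equation $u'=-\lambda A(t)u$ tend to zero (Theorem~\ref{thm:averaging}). The step size is fixed, and the projections may have any rank.

\item \textbf{Effective rearrangements.} For $\lambda\neq1$, a countable family of projections can be put in a $\lambda$-effective order, with each member used once, if and only if
\[
\sum_n\norm{P_ng}^2=\infty\qquad\text{for every }g\ne0
\]
(Theorem~\ref{thm:rearrangement}). For the Fourier exponentials this condition says that $\mu$ is singular. It is thus the form that singularity takes for an arbitrary system of measurements.

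\item \textbf{Effectiveness of the characters of a compact abelian group.} The order just mentioned depends on the system. For characters we construct a random order that does not depend on the measure. Along it, the ordinary rank-one algorithm converges for every $\mu$, and always recovers the singular part. This gives the theorems of \cite{KM} and \cite{JJKS}, including the exceptional case at $\lambda=1$, an exact counterpart on every infinite compact metrizable abelian group (Theorem~\ref{thm:groups}). Examples are $\T^d$, $\T^\infty$, the Cantor group and the $p$-adic integers.
\end{itemize}

We mention the closest earlier work. Haller and Szwarc \cite{HS} characterized the effectiveness of a given sequence of vectors by requiring an associated infinite matrix to be a partial isometry, and sequences of projections were studied in \cite{JST}. Szwarc and \'Swiderski \cite{SS} gave conditions under which convergence does not depend on the relaxation coefficients; our preliminary Proposition~\ref{prop:lambda} is a statement of this kind for projections. Berner, Herr and Jorgensen \cite[Proposition~3.1]{BHJ} record that the divergence condition above holds for the exponentials of a singular measure on the circle. Random reordering of a finite system has been studied for its rate of convergence; see \cite{OZ,NJN,Liu}. Three ideas in our proofs come from other subjects. Omitting one sample to restore independence is the stability method of learning theory \cite{HRS,NJN}. Comparing a random iteration with a flow is the ODE method of stochastic approximation \cite{BH}, where the step sizes tend to zero. Finally, in place of inner functions we use the martingales attached to a symmetric semigroup, as in Littlewood--Paley theory \cite{Stein}, together with Davis's inequality \cite{Davis}.

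\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and describes the role of $\lambda$. Section~\ref{sec:averaging} proves the averaging theorem, and Section~\ref{sec:rearrangement} deduces the rearrangement criterion. In Section~\ref{sec:groups} we construct the enumeration of the characters and prove the main equivalence theorem, treating $\lambda=1$ separately. Section~\ref{sec:expansions} lists consequences for series expansions and regret. Two technical lemmas are proved in the appendices.

\section{The Generalized Kaczmarz Algorithm and the Role of \texorpdfstring{$\lambda$}{lambda}}
\label{sec:prelim}

Throughout, $\Hcal$ is a separable Hilbert space, with inner product linear in the second argument. A \emph{task} is a bounded operator $X_n$ on $\Hcal$ with closed range, together with the observation $y_n=X_nw^*$. For $\lambda\in(0,2)$ the generalized Kaczmarz algorithm is
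\[
w_0=0,\qquad w_n=w_{n-1}+\lambda X_n^\dagger(y_n-X_nw_{n-1}),
\]
where $X_n^\dagger$ is the Moore--Penrose pseudoinverse. The error depends only on the orthogonal projections $P_n=X_n^\dagger X_n$:
\[
w^*-w_n=T_nw^*,\qquad T_0=I,\quad T_n=(I-\lambda P_n)\cdots(I-\lambda P_1).
\]

\begin{definition}[\cite{JJKS}]
The sequence $(P_n)_{n\ge1}$ is \emph{$\lambda$-effective} if $T_n\to0$ in the strong operator topology (SOT), and \emph{effective} if this holds for $\lambda=1$. The same words apply to unit vectors $e_n$, with $P_n=e_ne_n^*$. A \emph{tail} of the sequence is a sequence $(P_n)_{n>k}$ with $k\ge0$.
\end{definition}

For every orthogonal projection $P$ we have
\begin{equation}\label{eq:onestep}
\norm{v}^2-\norm{(I-\lambda P)v}^2=\lambda(2-\lambda)\norm{Pv}^2 .
\end{equation}
Summing gives the regret identity of \cite[Lemma~4.1]{JJKS},
\begin{equation}\label{eq:energy}
\lambda(2-\lambda)\sum_{k=1}^n\norm{P_kT_{k-1}v}^2=\norm v^2-\norm{T_nv}^2 .
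\end{equation}

\begin{proposition}\label{prop:lambda}
For a sequence of orthogonal projections the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item it is $\lambda$-effective for some $\lambda\in(0,2)\setminus\{1\}$;
\item for some $\lambda\in(0,2)$, all of its tails are $\lambda$-effective;
\item $(I-\lambda_nP_n)\cdots(I-\lambda_1P_1)\to0$ in SOT whenever $0<\inf\lambda_n\le\sup\lambda_n<2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\lambda\neq1$ each factor $I-\lambda P_n$ is invertible, so (i) implies (ii). Clearly (iii) implies (i). Assume (ii), take $x_0\in\Hcal$, and let $x_n=(I-\lambda_nP_n)x_{n-1}$. By \eqref{eq:onestep}, $\sum\norm{P_nx_{n-1}}^2<\infty$. Fix $k$, and put $u_k=x_k$ and $u_n=(I-\lambda P_n)u_{n-1}$ for $n>k$. Then $u_n\to0$ and
\[
\inner{x_{n-1},u_{n-1}}-\inner{x_n,u_n}=\bigl(1-(1-\lambda)(1-\lambda_n)\bigr)\inner{P_nx_{n-1},P_nu_{n-1}} .
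\]
Summing over $n>k$ and using \eqref{eq:energy}, we get
\[
\norm{x_k}^2\le2\Bigl(\sum_{n>k}\norm{P_nx_{n-1}}^2\Bigr)^{1/2}\frac{\norm{x_k}}{\sqrt{\lambda(2-\lambda)}} .
\]
Hence $x_k\to0$.
\end{proof}

\begin{lemma}\label{lem:necessary}
If $(P_n)$ is $\lambda$-effective, then $\sum_n\norm{P_ng}^2\ge\frac{2-\lambda}{\lambda}\norm g^2$ for all $g$. If also $\lambda\ne1$, the sum is infinite for all $g\neq0$.
\end{lemma}

\begin{proof}
We have $g=\lambda\sum_nP_nT_{n-1}g$. By Cauchy--Schwarz and \eqref{eq:energy},
\[
\norm g^2=\lambda\sum_n\inner{P_ng,P_nT_{n-1}g}\le\Bigl(\frac{\lambda}{2-\lambda}\sum_n\norm{P_ng}^2\Bigr)^{1/2}\norm g .
\]
For $\lambda\neq1$ the same bound holds for every tail, so the series diverges.
\end{proof}

\section{Random Task Selection and the Averaged Flow}
\label{sec:averaging}

We now attach an arrival time $\tau_n$ to the $n$th task, and process the tasks in order of arrival. The projections themselves may be random.

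\begin{assumption}\label{asmp:arrivals}
The pairs $(\tau_n,P_n)$, $n\ge1$, are independent. Each $\tau_n$ has a probability density $p_n$ on $(0,\infty)$, and $\sum_n\Prob(\tau_n\le t)<\infty$ for every $t$.
\end{assumption}

Almost surely the arrival times are distinct, and only finitely many lie in any bounded interval. For $s\le t$, let $T(t,s)$ be the product of the factors $I-\lambda P_n$ with $s<\tau_n\le t$, later arrivals standing on the left. The tasks in order of arrival are $\lambda$-effective exactly when $T(t,0)\to0$ in SOT as $t\to\infty$. Put
\[
A_n(t)=p_n(t)\,\E[P_n\mid\tau_n=t],\qquad A(t)=\sum_nA_n(t).
\]
Then $0\le A_n(t)\le p_n(t)I$. If $v(\cdot)$ is a bounded measurable random path independent of $(\tau_n,P_n)$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\E\bigl[1_{\{\tau_n>s\}}\norm{P_nv(\tau_n)}^2\bigr]=\E\int_s^\infty\inner{v(t),A_n(t)v(t)}\,dt .
\end{equation}
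Since $\norm{A(t)}$ is locally integrable, the equation
\[
u'(t)=-\lambda A(t)u(t)
\]
has a unique locally absolutely continuous solution through each point, forward and backward in time. We write $u(t)=\Phi(t,s)u(s)$ and call $\Phi$ the \emph{averaged flow}. For $s\le t$ the operator $\Phi(t,s)$ is an invertible contraction, and
\begin{equation}\label{eq:flowenergy}
2\lambda\int_s^t\inner{u,Au}\,dr=\norm{u(s)}^2-\norm{u(t)}^2 .
\end{equation}

\begin{theorem}[Averaging theorem]\label{thm:averaging}
Suppose that Assumption~\ref{asmp:arrivals} holds, and let $\lambda\in(0,2)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $v\in\Hcal$, as $s\to\infty$,
\begin{align}
\E\sup_{t\ge s}\norm{T(t,0)v-\Phi(t,s)T(s,0)v}^2&\longrightarrow0,\label{eq:shadow1}\\
\E\sup_{t\ge s}\norm{\Phi(t,0)v-T(t,s)\Phi(s,0)v}^2&\longrightarrow0.\label{eq:shadow2}
\end{align}
\item If $\Phi(t,0)$ converges in SOT to an operator with range in a closed subspace $\mathcal M$, then almost surely so does $T(t,0)$.
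\item Let $\lambda\neq1$. The tasks in order of arrival are $\lambda$-effective with probability one if $\Phi(t,0)\to0$ in SOT, and with probability zero otherwise.
\end{enumerate}
\end{theorem}

\begin{remark}
In (i) the approximation is uniform over the whole future, although the steps are not small and any finite number of tasks may be expected in a unit of time. The limits of $\Phi(t,0)$ and $T(t,0)$ in (ii) need not be equal.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:averaging}]
For a path $v(\cdot)$ on $[s,\infty)$ with left limits, define its realized and averaged losses by
\[
\Rcal_s(v)=\sum_{n:\,\tau_n>s}\norm{P_nv(\tau_n-)}^2,\qquad \Acal_s(v)=\int_s^\infty\inner{v(t),A(t)v(t)}\,dt .
\]

\medskip
\textbf{Step 1. A pathwise comparison.}
Let $x(t)=T(t,s)w$ and $u(t)=\Phi(t,s)w$, where $w$ may be random. The path $x$ moves only by jumps and $u$ is continuous, so
\[
\inner{x(t),u(t)}=\norm w^2-\lambda\sum_{s<\tau_n\le t}\inner{P_nx(\tau_n-),P_nu(\tau_n)}-\lambda\int_s^t\inner{x,Au}\,dr .
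\]
Also $\norm{x(t)-u(t)}^2\le2\norm w^2-2\Re\inner{x(t),u(t)}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:compare}
\E\sup_{t\ge s}\norm{x(t)-u(t)}^2\le2\lambda\sqrt{\E\Rcal_s(x)\,\E\Rcal_s(u)}+2\lambda\sqrt{\E\Acal_s(x)\,\E\Acal_s(u)} .
\end{equation}
Two of the four losses are bounded by \eqref{eq:energy} and \eqref{eq:flowenergy}:
\begin{equation}\label{eq:ownloss}
\Rcal_s(x)\le\frac{\norm w^2}{\lambda(2-\lambda)},\qquad \Acal_s(u)\le\frac{\norm w^2}{2\lambda}.
\end{equation}
The next two steps bound the other two.

\medskip
\textbf{Step 2. The averaged loss of the algorithm.}
Let $x(t)=T(t,s)w$ with $w$ deterministic. Let $x^{(n)}$ be the path obtained by omitting the $n$th task; it is independent of $(\tau_n,P_n)$. Put
\[
r_n=1_{\{\tau_n>s\}}P_nx(\tau_n-)=1_{\{\tau_n>s\}}P_nx^{(n)}(\tau_n).
\]
The difference $x(t)-x^{(n)}(t)$ equals $-\lambda T(t,\tau_n)r_n$ if $s<\tau_n\le t$, and is zero otherwise. Therefore
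\begin{equation}\label{eq:loo}
\sup_t\norm{x(t)-x^{(n)}(t)}\le\lambda\norm{r_n}.
\end{equation}
By \eqref{eq:fubini}, $\E\int_s^\infty\inner{x^{(n)},A_nx^{(n)}}\,dt=\E\norm{r_n}^2$. Since $\int\norm{A_n(t)}\,dt\le1$, Minkowski's inequality and \eqref{eq:loo} give $\E\int_s^\infty\inner{x,A_nx}\,dt\le(1+\lambda)^2\E\norm{r_n}^2$. Summing over $n$,
\begin{equation}\label{eq:step2}
\E\Acal_s(x)\le(1+\lambda)^2\,\E\Rcal_s(x)\le\frac{(1+\lambda)^2}{\lambda(2-\lambda)}\norm w^2 .
\end{equation}

\medskip
\textbf{Step 3. The realized loss of the flow.}
Now let $x(t)=T(t,0)v$, with $x^{(n)}$ and $r_n$ as in Step 2 for the starting time $0$. For $t\ge s$ put $u(t)=\Phi(t,s)x(s)$ and $u^{(n)}(t)=\Phi(t,s)x^{(n)}(s)$. On the event $\{\tau_n>s\}$ these two paths coincide, and in any case they differ by at most $\lambda\norm{r_n}$. By \eqref{eq:fubini},
\[
\E\bigl[1_{\{\tau_n>s\}}\norm{P_nu(\tau_n)}^2\bigr]=\E\int_s^\infty\inner{u^{(n)},A_nu^{(n)}}\,dt
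\le2\,\E\int_s^\infty\inner{u,A_nu}\,dt+2\lambda^2\E\norm{r_n}^2 .
\]
Summing over $n$ and using \eqref{eq:ownloss},
\begin{equation}\label{eq:step3}
\E\Rcal_s(u)\le\Bigl(\frac1\lambda+\frac{2\lambda}{2-\lambda}\Bigr)\norm v^2 .
\end{equation}

\medskip
\textbf{Step 4. Combining the bounds.}
For the paths of Step 3, $\E\Rcal_0(x)$ and $\E\Acal_0(x)$ are finite by \eqref{eq:step2}. So $\E\Rcal_s(x)$ and $\E\Acal_s(x)$ tend to zero as $s\to\infty$. The two losses of $u$ stay bounded by \eqref{eq:ownloss} and \eqref{eq:step3}. Thus \eqref{eq:compare} gives \eqref{eq:shadow1}.

For \eqref{eq:shadow2}, take $u(t)=\Phi(t,0)v$ and $x(t)=T(t,s)u(s)$. Here $u$ is deterministic, so $\E\Rcal_s(u)=\Acal_s(u)\to0$, while the losses of $x$ stay bounded by \eqref{eq:step2}. This proves (i).

Under the hypothesis of (ii), $\Phi(t,s)w=\Phi(t,0)\Phi(s,0)^{-1}w$ converges to a point of $\mathcal M$ for every $s$ and $w$. Along some sequence $s_k\to\infty$, the supremum in \eqref{eq:shadow1} tends to zero almost surely. Hence $T(t,0)v$ is almost surely Cauchy, with limit in $\mathcal M$. We apply this to a countable dense set of vectors $v$. Since the $T(t,0)$ are contractions, (ii) follows.

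The first half of (iii) is (ii) with $\mathcal M=\{0\}$. For the second, suppose that $T(t,0)\to0$ in SOT on an event of probability $p>0$. As $\lambda\ne1$, the operator $T(s,0)$ is invertible, so $T(t,s)\to0$ on that event for every $s$. The expectation in \eqref{eq:shadow2} is then at least $p\lim_t\norm{\Phi(t,0)v}^2$ for every $s$. Hence this limit is zero.
\end{proof}

\begin{corollary}[Independent tasks]
Let $P_1,P_2,\dots$ be independent random projections, and let $\lambda\ne1$. Then $(P_n)$ is almost surely $\lambda$-effective if and only if $e^{-\lambda\E P_n}\cdots e^{-\lambda\E P_1}\to0$ in SOT.
\end{corollary}

\begin{proof}
Take $\tau_n$ uniform on $(n-1,n)$, independently of everything else.
\end{proof}

\section{Systems with a \texorpdfstring{$\lambda$}{lambda}-Effective Rearrangement}
\label{sec:rearrangement}

A \emph{rearrangement} of $(P_n)_{n\ge1}$ is a sequence $(P_{\sigma(n)})_{n\ge1}$ with $\sigma$ a bijection of $\mathbb N$. It corresponds to a task-selection rule that uses every task exactly once.

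\begin{theorem}[Rearrangement criterion]\label{thm:rearrangement}
For orthogonal projections $(P_n)_{n\ge1}$ on $\Hcal$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_n\norm{P_ng}^2=\infty$ for every $g\neq0$.
\item Some rearrangement is $\lambda$-effective for some $\lambda\in(0,2)\setminus\{1\}$.
\item There are integers $0=N_0<N_1<\cdots$ such that, if the blocks $\{N_{j-1}+1,\dots,N_j\}$ are shuffled uniformly and independently, then almost surely the resulting sequence is $\lambda$-effective for all $\lambda\in(0,2)$.
\end{enumerate}
If $P_n=e_ne_n^*$ and no two of the unit vectors $e_n$ are orthogonal, these are also equivalent to:
\begin{enumerate}[label=\textup{(\roman*)},start=4]
\item Some rearrangement is effective for $\lambda=1$.
\end{enumerate}
\end{theorem}

\begin{remark}[The need to rearrange]
The vectors $e_n=(\cos\log n,\sin\log n)$ in the plane satisfy (i). In the given order, with $\lambda=1$, a unit vector orthogonal to $e_1$ has limiting norm $\prod_n\cos\log(1+1/n)>0$. By Proposition~\ref{prop:lambda}, this order is not $\lambda$-effective for any $\lambda$. Also, an orthonormal basis shows that some extra hypothesis is needed for (iv).
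\end{remark}

\begin{remark}[Interpretation of the criterion]
Suppose that we observe $\inner{e_n,w^*}+\eta_n$ with independent standard Gaussian noise. By Kakutani's theorem \cite{Kakutani}, the laws of the data for $w^*$ and $w^*+g$ are mutually singular if $\sum|\inner{e_n,g}|^2=\infty$, and equivalent otherwise. So the relaxed algorithm can learn every vector in one pass over exact data precisely when any two vectors can be told apart, with certainty, from noisy data.
\end{remark}

The case $\lambda=1$ uses the following observation, which we need again in Section~\ref{sec:groups}.

\begin{lemma}\label{lem:chain}
If $e_1,\dots,e_k$ are unit vectors with $\inner{e_i,e_{i+1}}\ne0$ for all $i<k$, then the range of $(I-e_ke_k^*)\cdots(I-e_1e_1^*)$ is $e_k^\perp$.
\end{lemma}

\begin{proof}
Since $\Hcal=e_i^\perp+\operatorname{span}\{e_{i+1}\}$, the operator $I-e_{i+1}e_{i+1}^*$ maps $e_i^\perp$ onto $e_{i+1}^\perp$.
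\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rearrangement}]
Clearly (iii) implies (ii) and (iv), and (ii) implies (i) by Lemma~\ref{lem:necessary}.

\paragraph{Proof of (i) $\implies$ (iii).}
Fix $M$, and let $S_N=\sum_{M<n\le N}P_n$. We claim that $e^{-S_N/2}\to0$ in SOT as $N\to\infty$. Given $v$, put $g_N=(I+S_N)^{-1}v$. Then $\norm{g_N}\le\norm v$, and for $K\le N$,
\[
\inner{g_N,S_Kg_N}\le\inner{g_N,(I+S_N)g_N}=\inner{g_N,v}\le\norm v^2 .
\]
By weak lower semicontinuity, each weak cluster point $g$ of $(g_N)$ satisfies $\sum_{n>M}\norm{P_ng}^2\le\norm v^2$, and so is zero by (i). Thus $g_N\to0$ weakly. Since $e^{-b}\le(1+b)^{-1}$ for $b\ge0$, we get $\norm{e^{-S_N/2}v}^2\le\inner{v,g_N}\to0$, as claimed.

Let $(v_i)$ be dense in $\Hcal$. By the claim we can choose $N_1,N_2,\dots$ in turn so that the operators $B_j=\sum_{N_{j-1}<n\le N_j}P_n$ satisfy
\[
\norm{e^{-B_j/2}\cdots e^{-B_1/2}v_i}\le1/j\qquad(i\le j).
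\]
Give the tasks of the $j$th block independent arrival times, uniform on $(j-1,j)$. This shuffles each block uniformly, and $A(t)=B_j$ on $(j-1,j)$. For $\lambda=1/2$ the averaged flow tends to zero in SOT. By Theorem~\ref{thm:averaging}, the shuffled sequence is almost surely $\frac12$-effective. By Proposition~\ref{prop:lambda} it is then $\lambda$-effective for all $\lambda$.

\paragraph{Proof of (iv) $\implies$ (ii).}
Relabel so that $(e_n)$ is effective. By Lemma~\ref{lem:chain}, the operators $T_k$ (with $\lambda=1$) and $I-P_k$ have the same range. Hence the tail starting with $P_k$ is effective for every $k$, and Proposition~\ref{prop:lambda} applies.
\end{proof}

\begin{corollary}[Kernel methods]
Let $\Hcal$ be a separable reproducing kernel Hilbert space whose kernel $k$ has no zeros, and let $\lambda\in(0,2)$. Sample points $z_n$ can be ordered so that the algorithm recovers every $f\in\Hcal$ from one pass over the values $f(z_n)$ if and only if
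\[
\sum_n\frac{|f(z_n)|^2}{k(z_n,z_n)}=\infty\qquad\text{for every nonzero }f\in\Hcal .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rearrangement} to the normalized kernel functions at the points $z_n$.
\end{proof}

\section{Effectiveness of the Characters of a Compact Abelian Group}
\label{sec:groups}

Let $G$ be an infinite compact metrizable abelian group with Haar probability measure $m$. Let $\Gamma$ be its countable dual group, written additively, and let $e_\gamma$ be the character indexed by $\gamma$. For a finite measure $\nu$ put $\widehat\nu(\gamma)=\int\overline{e_\gamma}\,d\nu$, and for a function $u$ put $\widehat u=\widehat{um}$.

If $\mu$ is a Borel probability measure on $G$, the characters are unit vectors with dense span in $L^2(\mu)$. An enumeration $(\gamma_n)$ of $\Gamma$ gives the iteration
\begin{equation}\label{eq:iteration}
w_0=0,\qquad w_n=w_{n-1}+\lambda\inner{e_{\gamma_n},f-w_{n-1}}\,e_{\gamma_n},\qquad f\in L^2(\mu).
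\end{equation}
Inner products in this section are those of $L^2(\mu)$, and we write $\norm\cdot_\mu$ and $\norm\cdot_m$ for the norms of $L^2(\mu)$ and $L^2(m)$. The blocks in Theorem~\ref{thm:rearrangement} depend on $\mu$, each being long enough to remove almost all of the current error of the flow. When the blocks are fixed in advance, a singular measure can be so close to $m$ at every scale that each block removes very little. A different argument is therefore needed.

\subsection{Preliminaries: length functions and the random enumeration}

\begin{definition}
An \emph{admissible length} is a function $\ell:\Gamma\to[0,\infty)$ such that $\ell(0)=0$, $\ell(-\gamma)=\ell(\gamma)$, $\ell(\gamma+\chi)\le\ell(\gamma)+\ell(\chi)$, and $e^{-t\ell}$ is positive definite and summable for every $t>0$.
\end{definition}

On $\Z^d$ we may take $\ell(k)=|k_1|+\dots+|k_d|$. The general case is treated in Appendix~\ref{app:length}.

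\begin{lemma}\label{lem:length}
Every countable abelian group has an admissible length.
\end{lemma}

Fix such an $\ell$. The functions $\kappa_t=\sum_\gamma e^{-t\ell(\gamma)}e_\gamma$ are continuous, even probability densities on $G$. They satisfy $\kappa_s*\kappa_t=\kappa_{s+t}$, and $\kappa_tm$ tends weakly to the point mass at $0$ as $t\to0$.

Choose $t_1>0$. Given $t_j$, use dominated convergence to choose $R_j>0$ with
\begin{equation}\label{eq:R}
\sum_\gamma e^{-t_j\ell(\gamma)}\bigl(e^{2\ell(\gamma)/R_j}-1\bigr)\le1 .
\end{equation}
Then choose $0<t_{j+1}\le t_j/2$ so small that
\begin{equation}\label{eq:t}
t_{j+1}^{1/2}\sum_\gamma\ell(\gamma)^{1/2}e^{-2t_j\ell(\gamma)}\le2^{-j},
\qquad
t_{j+1}R_j\,\#\{\gamma:\ell(\gamma)\le R_j\}\le4^{-j}.
\end{equation}
For $j\geq1$ put
\[
K_j=\kappa_{t_j},\qquad q_j=e^{-2t_j\ell}=\widehat{K_j}^{\,2},\qquad \psi_j=q_j-q_{j-1},\qquad\text{where }q_0=0 .
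\]
Then $\psi_j\ge0$ and $\sum_j\psi_j(\gamma)=1$ for every $\gamma$.

\begin{definition}[The random enumeration]\label{def:enumeration}
Place each $\gamma\in\Gamma$, independently, in batch $j$ with probability $\psi_j(\gamma)$. List batch $1$ in uniformly random order, then batch $2$, and so on. Equivalently, list $\Gamma$ in the order of independent arrival times $\tau_\gamma$, where $\tau_\gamma$ has density $\psi_j(\gamma)$ on $(j-1,j)$.
\end{definition}

Since $\sum_\gamma\Prob(\tau_\gamma\le j)=\sum_\gamma q_j(\gamma)<\infty$, the batches are almost surely finite and Assumption~\ref{asmp:arrivals} holds. No measure $\mu$ enters the construction.

\subsection{The main equivalence theorem}

\begin{theorem}[Kwapie\'n--Mycielski theorem on compact abelian groups]\label{thm:groups}
Let $(\gamma_n)$ be the random enumeration of Definition~\ref{def:enumeration}. Let $\mu$ be any Borel probability measure on $G$, with Lebesgue decomposition $\mu=\rho m+\mu_s$.
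\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Convergence.} Let $\lambda\in(0,2)$. Almost surely, for every $f\in L^2(\mu)$, the iterates \eqref{eq:iteration} converge in $L^2(\mu)$, and their limit equals $f$ $\mu_s$-almost everywhere.
\item \textbf{$\lambda$-effectiveness.} If $\mu$ is singular, then almost surely $(e_{\gamma_n})$ is $\lambda$-effective in $L^2(\mu)$ for all $\lambda\in(0,2)$. If $\mu$ is not singular, then no enumeration of $\Gamma$ is $\lambda$-effective for any $\lambda\ne1$.
\item \textbf{The case $\lambda=1$.} The sequence $(e_{\gamma_n})$ is almost surely effective if and only if $\mu$ is singular or is the normalized restriction of $m$ to a coset of an open subgroup. For connected $G$, the second alternative means $\mu=m$.
\end{enumerate}
\end{theorem}

\begin{remark}
No condition is placed on marginals or slices. For example, the infinite product of copies of $(1+\cos2\pi x)\,dx$ is singular on $\T^\infty$ by the law of large numbers. The theorem applies to it, although all of its finite-dimensional marginals and slices are absolutely continuous.
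\end{remark}

For this enumeration, $A(t)=B_j$ on $(j-1,j)$, where
\[
B_jf=\sum_\gamma\psi_j(\gamma)\,\widehat{f\mu}(\gamma)\,e_\gamma,\qquad
\inner{f,B_jf}=\sum_\gamma\psi_j(\gamma)\,|\widehat{f\mu}(\gamma)|^2 .
\]
The core of the proof is the following deterministic statement.

\begin{proposition}\label{prop:flow}
For every $\mu$, every $\lambda\in(0,2)$ and every $u_0\in L^2(\mu)$, the averaged flow $\Phi(t,0)u_0$ converges in $L^2(\mu)$ to a function that vanishes $\mu_s$-almost everywhere.
\end{proposition}

We need two tools. The first, proved in Appendix~\ref{app:multiplier}, says that multiplying by a function from a coarser scale does not much increase the quadratic form of $B_j$.

\begin{lemma}\label{lem:multiplier}
Let $j\ge3$, let $b$ be a Borel function on $G$ with $|b|\le1$, and let $\varphi=K_{j-2}*b$. If $\norm f_\mu\le1$, then
\[
\inner{\varphi f,B_j(\varphi f)}\le8\inner{f,B_jf}+4^{4-j}.
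\]
\end{lemma}

The second is Davis's inequality \cite{Davis}: there is an absolute constant $C_D$ such that all real martingale differences $\xi_1,\dots,\xi_N$ satisfy
\begin{equation}\label{eq:davis}
\E\max_{k\le N}\Bigl|\sum_{j\le k}\xi_j\Bigr|\le C_D\,\E\Bigl(\sum_{j\le N}\xi_j^2\Bigr)^{1/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:flow}}

Write $u_j=\Phi(j,0)u_0$. The idea is to follow the measures $|u_j|^2\mu$, which record where the error lies. We show that, after a slight smoothing, their densities are uniformly integrable with respect to $m$. This leaves no room for error on the singular part.

Since the flow consists of contractions, we may assume that $u_0$ is a trigonometric polynomial with $\norm{u_0}_\mu\le1$. Constants $C$ may depend on $\lambda$, $u_0$, $\ell$ and $t_1$, but not on $j$ or $N$. We have
\[
u_j=e^{-\lambda B_j}u_{j-1}=u_{j-1}+d_j,\qquad d_j=-\lambda B_jz_j,\qquad z_j=\int_0^1e^{-s\lambda B_j}u_{j-1}\,ds .
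\]
The series defining $B_jz_j$ converges uniformly on $G$. We therefore regard $d_j$ and $u_j=u_0+d_1+\dots+d_j$ as continuous functions on all of $G$. As $\norm{z_j}_\mu\le1$,
\begin{equation}\label{eq:coeff}
\widehat{d_j}=-\lambda\psi_j\,\widehat{z_j\mu},\qquad |\widehat{u_j}|\le|\widehat{u_0}|+2q_j .
\end{equation}
Define $\delta_j>0$ by $\delta_j^2=\norm{u_{j-1}}_\mu^2-\norm{u_j}_\mu^2+4^{-j}$, so that $\sum\delta_j^2\le2$. For $a\ge0$ and $0\le s\le1$, each of the numbers $(e^{-sa}-e^{-a})^2$, $2ae^{-2a}$ and $2a(\int_0^1e^{-ra}dr)^2$ is at most $1-e^{-2a}$. The spectral theorem for $\lambda B_j$ then gives
\begin{equation}\label{eq:dissipation}
\sup_{j-1\le t\le j}\norm{\Phi(t,0)u_0-u_j}_\mu\le\delta_j,\qquad
2\lambda\inner{u_j,B_ju_j}\le\delta_j^2,\qquad 2\lambda\inner{z_j,B_jz_j}\le\delta_j^2 .
\end{equation}
In particular $\norm{d_j}_\mu\le\delta_j$.

\medskip
\textbf{Step 1. The error changes little at coarse scales.}
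Let $\nu_j=|u_j|^2\mu$. We claim that
\begin{equation}\label{eq:local}
\norm{K_{j-2}*(\nu_j-\nu_{j-1})}_{L^1(m)}\le C\delta_j^2\qquad(j\ge3).
\end{equation}
Let $b$ be the sign of the function on the left, and let $\varphi=K_{j-2}*b$. Since $K_{j-2}$ is even and $|u_j|^2-|u_{j-1}|^2=2\Re(\overline{d_j}u_j)-|d_j|^2$, the left side equals
\[
\int\varphi\,d(\nu_j-\nu_{j-1})=-2\lambda\Re\inner{z_j,B_j(\varphi u_j)}-\int\varphi|d_j|^2\,d\mu .
\]
This is at most $2\lambda\inner{z_j,B_jz_j}^{1/2}\inner{\varphi u_j,B_j(\varphi u_j)}^{1/2}+\delta_j^2$. Now Lemma~\ref{lem:multiplier} and \eqref{eq:dissipation} give \eqref{eq:local}.

\medskip
\textbf{Step 2. Convergence with respect to Haar measure.}
Define $\beta\ge0$ on $\Gamma$ by $\beta^2=\lambda^2\sum_i\psi_i|\widehat{z_i\mu}|^2$. By \eqref{eq:dissipation}, $\sum_\gamma\beta(\gamma)^2\le C$. By \eqref{eq:coeff} and Cauchy--Schwarz,
\[
\sum_{i\le j}|\widehat{d_i}|\le q_j^{1/2}\beta,\qquad \sum_{i>j}|\widehat{d_i}|\le(1-q_j)^{1/2}\beta .
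\]
Hence $u_j$ converges in $L^2(m)$ to some $u_\infty$. We claim that
\begin{equation}\label{eq:square}
\sum_{j\ge2}\norm{u_{j-1}-K_j*u_\infty}_m^2\le C .
\end{equation}
The Fourier transform of $u_{j-1}-K_j*u_\infty$ is $(1-q_j^{1/2})\widehat{u_{j-1}}-q_j^{1/2}\sum_{i\ge j}\widehat{d_i}$. We have $1-q_j^{1/2}\le t_j\ell$ and $(1-q_j^{1/2})^2q_{j-1}\le(1-q_{j-1})q_j$. So the modulus of this transform is at most
\[
t_j\ell\,|\widehat{u_0}|+2\beta\sqrt{q_j(1-q_{j-1})}.
\]
The first term is square summable in $(j,\gamma)$, because $\widehat{u_0}$ has finite support. For the second, fix $\gamma$ and recall that $t_j\le t_{j-1}/2$. In the sum $\sum_{j\ge2}q_j(1-q_{j-1})$, the indices with $t_j\ell\ge1$ contribute at most $\sum_{k\ge0}\exp(-2^{k+1})\le1$. Those with $t_{j-1}\ell<1$ contribute at most $\sum2t_{j-1}\ell\le4$. At most one index remains. The sum is therefore at most $6$, and \eqref{eq:square} follows.

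\medskip
\textbf{Step 3. An auxiliary random walk.}
The randomness from here on is unrelated to the enumeration. Let $Y_1$ have law $m$, and let the increments $Y_j-Y_{j-1}$ be independent of each other and of $Y_1$, with densities $\kappa_{t_{j-1}-t_j}$. Each $Y_j$ has law $m$. With $\Fcal_j=\sigma(Y_1,\dots,Y_j)$, the semigroup property gives
\begin{equation}\label{eq:mart}
\E[K_j(Y_j-x)\mid\Fcal_{j-1}]=K_{j-1}(Y_{j-1}-x),\qquad x\in G .
\end{equation}
Thus $(K_j*\nu)(Y_j)$ is a martingale for each finite measure $\nu$. Define the random measures and random variables
\[
d\pi_j(x)=K_j(Y_j-x)\,d\mu(x),\qquad Z_j=\int|u_{j+1}|^2\,d\pi_j=(K_j*\nu_{j+1})(Y_j),
\]
and, for $j\ge3$,
\[
c_j=u_{j-2}(Y_{j-1}),\quad
\Delta_j=\int u_j\,d(\pi_j-\pi_{j-1}),\quad
\theta_j=\Bigl(\sum_{i=j}^{j+1}\int|u_i-c_j|^2\,d(\pi_{j-1}+\pi_j)\Bigr)^{1/2}.
\]
Finally, let $a_j=\E[Z_j\mid\Fcal_{j-1}]-Z_{j-1}$. We claim that
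\begin{equation}\label{eq:four}
\sum_{j\ge3}\E|a_j|\le C,\qquad \sum_{j\ge3}\E|\Delta_j|^2\le C,\qquad \E\sup_{j\ge3}|c_j|^2\le C,\qquad \sum_{j\ge3}\E\theta_j^2\le C .
\end{equation}

By \eqref{eq:mart}, $a_j=\bigl(K_{j-1}*(\nu_{j+1}-\nu_j)\bigr)(Y_{j-1})$, so the first bound follows from \eqref{eq:local}.

Next, $\Delta_j$ is the $j$th increment of the martingale attached to the measure $u_j\mu$. Therefore
\[
\E|\Delta_j|^2=\norm{K_j*(u_j\mu)}_m^2-\norm{K_{j-1}*(u_j\mu)}_m^2=\inner{u_j,B_ju_j},
\]
and the second bound follows from \eqref{eq:dissipation}. This identity is the reason for our choice of $\psi_j$.

For the third bound, write $c_j=(K_{j-1}*u_\infty)(Y_{j-1})+(u_{j-2}-K_{j-1}*u_\infty)(Y_{j-1})$. The first term is an $L^2$-bounded martingale, to which Doob's maximal inequality applies. The second has summable second moments by \eqref{eq:square}.

For the fourth, note that $c_j$ is $\Fcal_{j-1}$-measurable. By \eqref{eq:mart},
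\[
\E\theta_j^2=2\sum_{i=j}^{j+1}\iint|u_i(x)-u_{j-2}(x+v)|^2K_{j-1}(v)\,dm(v)\,d\mu(x).
\]
Here $\norm{u_i-u_{j-2}}_\mu\le\delta_{j-1}+\delta_j+\delta_{j+1}$. Also $\int|e_\gamma-1|^2K_{j-1}\,dm\le2t_{j-1}\ell(\gamma)$. So Minkowski's inequality, \eqref{eq:coeff} and \eqref{eq:t} give, for every $x$,
\[
\Bigl(\int|u_{j-2}(x+v)-u_{j-2}(x)|^2K_{j-1}(v)\,dm(v)\Bigr)^{1/2}
\le\sqrt{2t_{j-1}}\sum_\gamma\ell^{1/2}\bigl(|\widehat{u_0}|+2q_{j-2}\bigr)\le C2^{-j/2}.
\]
This completes the proof of \eqref{eq:four}.

\medskip
\textbf{Step 4. Uniform integrability.}
Let $Z_N^*=\max_{2\le j\le N}Z_j$, which is a bounded random variable. For $3\le j\le N$, adding and subtracting $\overline{c_j}\Delta_j$ gives
\[
Z_j-Z_{j-1}=\overline{c_j}\Delta_j
+\int\Bigl(\overline{u_{j+1}}\,(u_{j+1}-u_j)+\overline{(u_{j+1}-c_j)}\,u_j\Bigr)d\pi_j
-\int\overline{(u_j-c_j)}\,u_j\,d\pi_{j-1}.
\]
In $L^2(\pi_j)$ we have $\norm{u_{j+1}}=Z_j^{1/2}$ and $\norm{u_{j+1}-u_j}\le2\theta_j$, hence $\norm{u_j}\le Z_j^{1/2}+2\theta_j$. In $L^2(\pi_{j-1})$ we have $\norm{u_j}=Z_{j-1}^{1/2}$. By Cauchy--Schwarz,
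\[
|Z_j-Z_{j-1}|\le|c_j||\Delta_j|+4\theta_j(Z_N^*)^{1/2}+2\theta_j^2 .
\]
Consequently,
\[
\Bigl(\sum_{j=3}^N(Z_j-Z_{j-1}-a_j)^2\Bigr)^{1/2}
\le\sup_j|c_j|\Bigl(\sum_j|\Delta_j|^2\Bigr)^{1/2}+4\Bigl(Z_N^*\sum_j\theta_j^2\Bigr)^{1/2}+2\sum_j\theta_j^2+\sum_j|a_j| .
\]
By \eqref{eq:four}, the right side has expectation at most $C+C(\E Z_N^*)^{1/2}$. We apply \eqref{eq:davis} to the martingale differences $Z_j-Z_{j-1}-a_j$. Since $\E Z_2\le1$ and $\sum\E|a_j|\le C$, we obtain
\[
\E Z_N^*\le C+C(\E Z_N^*)^{1/2}.
\]
Thus $\E Z_N^*$ is bounded in $N$, and $\sup_{j\ge2}Z_j$ is integrable. As $Y_j$ has law $m$, the functions $K_j*\nu_{j+1}$ are uniformly integrable on $(G,m)$.

\medskip
\textbf{Step 5. Identifying the limit.}
First, $K_j*\mu\to\rho$ in $m$-measure. Indeed, $K_j*\rho\to\rho$ in $L^1(m)$. Given $\varepsilon>0$, choose a compact $m$-null set $E$ with $\mu_s(G\setminus E)<\varepsilon$, an open set $U\supset E$ with $m(U)<\varepsilon$, and a neighborhood $W$ of $0$ with $E+W\subset U$. Then $\int_{G\setminus U}K_j*\mu_s\,dm\le\varepsilon+\int_{G\setminus W}K_j\,dm$, and the last integral tends to zero.

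The total mass of $\pi_j$ is $(K_j*\mu)(Y_j)$. By the triangle inequality in $L^2(\pi_j)$,
\[
\bigl|Z_j^{1/2}-|c_j|\,(K_j*\mu)(Y_j)^{1/2}\bigr|\le\theta_j\longrightarrow0\quad\text{in probability}.
\]
Moreover,
\[
\E|c_j-u_\infty(Y_j)|^2\le2\norm{u_{j-2}-u_\infty}_m^2+4\sum_\gamma\bigl(1-e^{-t_{j-1}\ell}\bigr)|\widehat{u_\infty}|^2\longrightarrow0 .
\]
The laws of $u_\infty(Y_j)$ and $\rho(Y_j)$ do not depend on $j$. It follows that $Z_j-(|u_\infty|^2\rho)(Y_j)\to0$ in probability. In other words, $K_j*\nu_{j+1}\to|u_\infty|^2\rho$ in $m$-measure. By Step 4 and Vitali's theorem,
\[
\int|u_{j+1}|^2\rho\,dm+\int|u_{j+1}|^2\,d\mu_s=\int K_j*\nu_{j+1}\,dm\longrightarrow\int|u_\infty|^2\rho\,dm .
\]
By Step 2, $u_j\to u_\infty$ in measure with respect to $\rho m$. Fatou's lemma shows that the first integral on the left has lower limit at least $\int|u_\infty|^2\rho\,dm$. Hence it converges to this number, and $\int|u_j|^2d\mu_s\to0$. Convergence in measure together with convergence of the norms gives $u_j\to u_\infty$ in $L^2(\rho m)$. So $u_j$ converges in $L^2(\mu)=L^2(\rho m)\oplus L^2(\mu_s)$ to $u_\infty\oplus0$. By \eqref{eq:dissipation}, $\Phi(t,0)u_0$ has the same limit. \qed

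\subsection{Proof of Theorem~\ref{thm:groups}, parts (i) and (ii)}

Part (i) follows from Proposition~\ref{prop:flow} and Theorem~\ref{thm:averaging}(ii), with $\mathcal M$ the space of functions vanishing $\mu_s$-almost everywhere. If $\mu$ is singular, (i) shows that the enumeration is almost surely $\frac12$-effective. Proposition~\ref{prop:lambda} then gives all $\lambda$ at once.

If $\mu$ is not singular, choose a Borel set $E$ with $m(E)>0$ and $\mu_s(E)=0$, on which $\rho$ is positive and bounded. Then $g=1_E$ is nonzero in $L^2(\mu)$, and Parseval's identity gives
\begin{equation}\label{eq:bessel}
\sum_\gamma|\inner{e_\gamma,g}|^2=\int_E\rho^2\,dm<\infty .
\end{equation}
By Lemma~\ref{lem:necessary}, no enumeration is $\lambda$-effective with $\lambda\neq1$. \qed

\subsection{Proof of Theorem~\ref{thm:groups}, part (iii): the case \texorpdfstring{$\lambda=1$}{lambda=1}}

Singular measures are covered by (ii). If $\mu$ is the normalized restriction of $m$ to a coset of an open subgroup, any two characters are orthogonal or parallel in $L^2(\mu)$. The projections then commute, and every enumeration is effective.

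Conversely, let $\mu$ be non-singular, and suppose that the random enumeration is almost surely effective. We claim that $|\widehat\mu|$ takes only the values $0$ and $1$.

Suppose that $0<|\widehat\mu(\chi)|<1$. Then, for each $\gamma$, the vectors $e_\gamma$ and $e_{\gamma+\chi}$ are neither orthogonal nor parallel. Partition $\Gamma$ into finite \emph{chains} $\gamma,\gamma+\chi,\dots,\gamma+(k-1)\chi$, where $k$ is the order of $\chi$ if this is finite, and $k=2$ otherwise. In each chain, consecutive characters are not orthogonal. The first and last indices differ by $\pm\chi$, so those two characters are not parallel.

Call a finite set $F\subset\Gamma$ \emph{removable} if the enumeration with $F$ deleted is almost surely effective. The empty set is removable. Let $F$ be removable, and let $J$ be a chain disjoint from $F$, with first character $e'$ and last character $e''$. Condition on the arrival times outside $F\cup J$, whose minimum is almost surely positive. Since $\psi_1>0$ everywhere, with positive probability the members of $J$ arrive before all of these times, in the order of the chain. The same is true for the reverse order. By Fubini's theorem and Lemma~\ref{lem:chain}, the Kaczmarz products over $\Gamma\setminus(F\cup J)$ almost surely tend to zero on $(e'')^\perp$ and on $(e')^\perp$. These are distinct hyperplanes, so their sum is $L^2(\mu)$. Thus $F\cup J$ is removable.

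By induction, every finite union $F$ of chains is removable. Lemma~\ref{lem:necessary} gives $\sum_{\gamma\notin F}|\inner{e_\gamma,g}|^2\ge\norm g_\mu^2$ for all such $F$. This contradicts \eqref{eq:bessel}, and the claim is proved.

The set $\Lambda=\{\gamma:|\widehat\mu(\gamma)|=1\}$ consists of the $\gamma$ for which $e_\gamma$ is constant on the support of $\mu$, so it is a subgroup. For $x_0$ in that support, the claim gives $\widehat\mu(\gamma)=\overline{e_\gamma(x_0)}\,1_\Lambda(\gamma)$. Hence $\mu$ is the translate by $x_0$ of the Haar measure of the closed subgroup $\Lambda^\perp$. As $\mu$ is not singular, $m(\Lambda^\perp)>0$. So $\Lambda^\perp$ has finite index and is open. \qed

\section{Series Expansions and Regret}
\label{sec:expansions}

Given an enumeration, define the auxiliary sequence by $h_n^{(\lambda)}=\lambda T_{n-1}^*e_{\gamma_n}$, as in \cite{JJKS}. The iterates \eqref{eq:iteration} are then $w_n=\sum_{k\le n}\inner{h_k^{(\lambda)},f}e_{\gamma_k}$.

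\begin{corollary}
Let $\mu$ be a singular probability measure on $G$. Almost surely, for all $\lambda\in(0,2)$ and all $f\in L^2(\mu)$,
\[
f=\sum_{n\ge1}\inner{h_n^{(\lambda)},f}\,e_{\gamma_n}\ \text{ in }L^2(\mu),\qquad
\sum_{n\ge1}|\inner{h_n^{(\lambda)},f}|^2=\frac{\lambda}{2-\lambda}\norm f_\mu^2,
\]
and the cumulative regret $\sum_n|\inner{e_{\gamma_n},f-w_{n-1}}|^2$ equals $\norm f_\mu^2/(\lambda(2-\lambda))$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:groups}(ii) with \eqref{eq:energy}.
\end{proof}

\begin{corollary}[Missing data]
Let $\mu$ be singular and $0<p\le1$. If each character of the random enumeration is kept independently with probability $p$, the remaining sequence is almost surely $\lambda$-effective for all $\lambda\in(0,2)$.
\end{corollary}

\begin{proof}
Replace the projection of a discarded character by $0$. The averaged flow is that of Proposition~\ref{prop:flow} with $p\lambda$ in place of $\lambda$. Apply Theorem~\ref{thm:averaging} with $\lambda=1/2$, and then Proposition~\ref{prop:lambda}.
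\end{proof}

\begin{corollary}[One enumeration for many measures]\label{cor:generic}
Almost every enumeration is $\lambda$-effective, for all $\lambda\in(0,2)$, for every $\mu$ in a weak-$*$ dense $G_\delta$ set of probability measures on $G$.
\end{corollary}

\begin{proof}
Fix an enumeration and take $\lambda=1/2$. For each $\chi$, the quantity $\norm{T_ne_\chi}_\mu^2$ is a polynomial in finitely many Fourier coefficients of $\mu$, and is non-increasing in $n$. So the measures for which it tends to zero for all $\chi$ form a $G_\delta$ set. Fix a countable dense set of finitely supported measures. These are singular, so by Theorem~\ref{thm:groups} they almost surely all belong to the $G_\delta$ set. Proposition~\ref{prop:lambda} gives the other values of $\lambda$.
\end{proof}

\section{Conclusion and Future Directions}

For $\lambda\ne1$, the only obstruction to learning in a single, suitably ordered pass is a nonzero vector whose measurements are square summable. For Fourier measurements this obstruction is the absolutely continuous part of the measure. One random order, drawn without reference to the measure, recovers the whole singular part.

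\paragraph{Discussion and future work.}
The exceptional null set in Theorem~\ref{thm:groups} depends on $\mu$. Corollary~\ref{cor:generic} gives one enumeration for the generic measure, but we do not know whether one enumeration of $\Z^2$ serves all singular measures. Our batches grow very quickly, and it would be useful to know whether shuffled dyadic shells are enough. Finally, our results concern exact data and give no rates. Extending the averaging theorem to noisy observations is a natural next step.

\begingroup
\fontsize{9}{11}\selectfont
\endgroup

\appendix

\section{The Proof of Lemma~\ref{lem:length}}
\label{app:length}

List the elements of $\Gamma$ as $\chi_1,\chi_2,\dots$, with repetitions if $\Gamma$ is finite. Let $n_i=\lceil\sqrt i\,\rceil$. Let $\sigma_i$ be the law of $\sum_{k\le n_i}U_k\chi_k$, where the $U_k$ are independent and uniform on $\{1,\dots,2^i\}$. Define
\[
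\ell(\gamma)=\sum_{i\ge1}i^2\sum_{\chi\in\Gamma}|\sigma_i(\chi+\gamma)-\sigma_i(\chi)| .
\]
If $\gamma=\chi_k$ with $k\le n_i$, then translation by $\gamma$ replaces $U_k$ by $U_k\pm1$, so the inner sum is at most $2^{1-i}$. Hence $\ell$ is finite. It is even and subadditive, and $\ell(0)=0$.

We have
\[
e^{-t\ell(\gamma-\gamma')}=\prod_{i,\chi}\exp\bigl(-ti^2|\sigma_i(\chi+\gamma)-\sigma_i(\chi+\gamma')|\bigr).
\]
The kernel $e^{-c|a-a'|}$ is positive definite on $\R$ for $c\ge0$, and products and pointwise limits preserve positive definiteness. So $e^{-t\ell}$ is positive definite.

The support $S_i$ of $\sigma_i$ has at most $2^{in_i}$ points, and $\ell(\gamma)\ge2i^2$ when $\gamma\notin S_i-S_i$. Therefore $\#\{\ell<2i^2\}\le4^{in_i}$, and
\[
\sum_\gamma e^{-t\ell(\gamma)}\le\sum_{i\ge1}4^{in_i}e^{-2t(i-1)^2}<\infty
\]
for every $t>0$. \qed

\section{The Proof of Lemma~\ref{lem:multiplier}}
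\label{app:multiplier}

Let $R=R_{j-2}$. By \eqref{eq:t}, $t_{j-1}R\,\#\{\ell\le R\}\le4^{2-j}$, and in particular $t_{j-1}\le1/R$. Define $\omega>0$ on $\Gamma$ by
\[
\omega^2=\int_{t_j}^{t_{j-1}}2(\ell+R)e^{-2t\ell}\,dt .
\]
Since $\psi_j=\int_{t_j}^{t_{j-1}}2\ell e^{-2t\ell}\,dt$, we have
\begin{equation}\label{eq:weights}
\psi_j\le\omega^2\le2\psi_j+4Rt_{j-1}1_{\{\ell\le R\}} .
\end{equation}
Put $\alpha=\omega\,\widehat{f\mu}$. As $|\widehat{f\mu}|\le1$, it follows that $\sum_\gamma|\alpha(\gamma)|^2\le2\inner{f,B_jf}+4^{3-j}$.

By subadditivity, $|\ell(\gamma)-\ell(\gamma-\chi)|\le\ell(\chi)$. For $t\le1/R$, the integrands defining $\omega(\gamma)^2$ and $\omega(\gamma-\chi)^2$ therefore differ by a factor of at most $e^{3\ell(\chi)/R}$. Hence
\[
\Bigl|\frac{\omega(\gamma)}{\omega(\gamma-\chi)}-1\Bigr|\le e^{2\ell(\chi)/R}-1 .
\]
Also $|\widehat\varphi|\le e^{-t_{j-2}\ell}$, which is summable. So
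\[
\omega(\gamma)\,\widehat{\varphi f\mu}(\gamma)
=(\widehat\varphi*\alpha)(\gamma)+\sum_\chi\widehat\varphi(\chi)\Bigl(\frac{\omega(\gamma)}{\omega(\gamma-\chi)}-1\Bigr)\alpha(\gamma-\chi).
\]
Write $\norm\cdot_2$ for the norm of square-summable functions on $\Gamma$. The first term has norm at most $\norm\varphi_\infty\norm\alpha_2\le\norm\alpha_2$, by Plancherel's theorem. The second has norm at most $\norm\alpha_2$, by Young's inequality and \eqref{eq:R}. Using \eqref{eq:weights} once more,
\[
\inner{\varphi f,B_j(\varphi f)}\le\norm{\omega\,\widehat{\varphi f\mu}}_2^2\le4\norm\alpha_2^2\le8\inner{f,B_jf}+4^{4-j},
\]
as required. \qed

\end{document}
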